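# How many rounds of cuts does edge coloring need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemhauser and Park showed that one round of rounding, applied to the linear program of covering edges by matchings, determines the chromatic index of a 3-regular graph. We ask how many rounds are needed for simple graphs of maximum degree $\Delta$. For $\Delta\ge 9$ we show that the worst case lies between $\Delta-7$ and $\Delta-2$. The lower bound still holds if each round adds every cut from every disjunction with at most $q$ terms, for any fixed $q$. The graphs used are very large, depend on $q$ and are not regular. We also give graphs of size polynomial in $\Delta$ that need $\Omega(\Delta)$ rounds of Chvátal cuts.

*edge coloring, integer programming, Chvátal rank, disjunctive cuts*

## 1. Introduction

Let $G$ be a simple graph with maximum degree $\Delta$ and chromatic index $\chi(G)$. By Vizing's theorem [14], $\chi(G)$ is $\Delta$ or $\Delta+1$. Nemhauser and Park [12] study the problem of minimizing $1x$ over the integer points of

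$$Q=\{x\ge 0:\ Ax\ge 1\},$$

where the columns of $A$ are the incidence vectors of the maximal matchings of $G$. Every point of $Q$ has $1x\ge\Delta$. So to prove $\chi(G)=\Delta+1$ it is enough to cut off the points with $1x=\Delta$.

For 3-regular graphs, they show that the odd circuit constraints do this. These constraints are obtained from $Ax\ge1$ by a single rounding step. For larger degrees they use a constraint for each subgraph of maximum degree $\Delta-1$ that needs $\Delta$ colors, and they observe that separation seems much harder.

We ask whether some other family of rounded inequalities could do for all degrees what odd circuits do for degree 3. NP-hardness does not rule this out, since the formulation has exponentially many variables and one round already settles the NP-hard cubic case.

Suppose $\chi(G)=\Delta+1$. Let $\rho(G)$ be the number of rounds of Chvátal cuts needed to cut off all points with $1x=\Delta$. Let $\rho_q(G)$ be the number needed when each round adds all cuts from all disjunctions with $q$ terms. Precise definitions are in Section 2. For $q\ge2$ we have $\rho_q(G)\le\rho(G)$.

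**Theorem 1.** *(a) Every simple graph with $\Delta\ge2$ and $\chi(G)=\Delta+1$ has $\rho(G)\le\Delta-2$.*

*(b) For all $k\ge9$ and $q\ge2$ there is a simple graph $G$ with $\Delta=k$, $\chi(G)=k+1$ and $\rho_q(G)\ge k-7$.*

Part (a) merely iterates the argument of [12]. The contribution is part (b). It shows that, in the worst case, removing one color per round is optimal up to five rounds. This remains so with split cuts, multi-branch split cuts, or cuts derived from branching trees of bounded size.

We know of no earlier rank lower bound that grows with $\Delta$ for this formulation. Our proof protects a fractional point by means of points that survive one round fewer. This method is due to Chvátal, Cook and Hartmann [4]. Linear lower bounds for parity formulas were obtained by Buresh-Oppenheim et al. [2], and for stronger cuts by Dash and Dubey [5] and Fleming et al. [8]. Embedding a hard formula directly, as in Section 6, spends three colors per variable and so cannot give much more than $\Delta/3$. To lose only one color per round, we use parity conditions on quantities that no single matching can see. Composing a formula with functions of several parties' inputs is a device from communication complexity, see Beame, Huynh and Pitassi [1] and Göös and Pitassi [9].

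In Section 2 we define the closures and prove the upper bound. Section 3 constructs graphs with many almost-colorings. Section 4 contains two lemmas on product sets, and Section 5 proves the lower bound. Section 6 treats small graphs and regular graphs.

## 2. Rounds of cuts

If $a$ is integral and $ax\ge\beta$ is valid for a polyhedron, then $ax\ge\lceil\beta\rceil$ is a *Chvátal cut* for it [3]. Put $Q^0=Q$, and let $Q^{t}$ be the set of points satisfying all Chvátal cuts for $Q^{t-1}$. Each $Q^t$ is a rational polyhedron, see Schrijver [13].

A *$q$-term disjunction* is a list of polyhedra $P_1,\dots,P_q$ whose union contains every nonnegative integer vector. An inequality is a *$q$-term cut* for a closed convex set $C$ if, for some such disjunction, it is valid for every $C\cap P_j$. Put $Q_q^0=Q$, and let $Q_q^t$ be the set of points satisfying all $q$-term cuts for $Q_q^{t-1}$.

Chvátal cuts and split cuts are 2-term cuts, so $Q_q^t\subseteq Q^t$ for $q\ge2$. The numbers $\rho(G)$ and $\rho_q(G)$ are the least $t$ for which $Q^t$, respectively $Q_q^t$, has no point with $1x=\Delta$.

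For a subgraph $H$, let $x[H]$ be the total weight of the matchings that contain an edge of $H$. Theorem 1(a) is the case $H=G$ of the next statement.

**Proposition 1.** *If $j\ge2$ and $\Delta(H)\le j<\chi(H)$, then $x[H]>j$ for all $x\in Q^{j-2}$.*

**Proof.** If $j=2$, then $H$ contains a circuit with $2l+1$ edges. A matching covers at most $l$ of them, so $x[H]\ge(2l+1)/l>2$.

Let $j\ge3$, and suppose $x\in Q^{j-2}$ has $x[H]\le j$. By Vizing's theorem $H$ has a node of degree $j$. Covering the edges of $H$ at any such node takes weight $j$. So $x[H]=j$, and every matching of positive weight that meets $H$ contains an edge of $H$ at each node of degree $j$.

Take such a matching $M$ and put $H'=H-M$. Then $\Delta(H')\le j-1<\chi(H')$. By induction the minimum weight of $H'$ over $Q^{j-3}$ exceeds $j-1$, so $x[H']\ge j$ is a Chvátal cut for $Q^{j-3}$. But $x[H']\le x[H]-x_M<j$, a contradiction. □

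## 3. Graphs with many almost-colorings

Write $[k]=\{1,\dots,k\}$ for the set of colors. Let $\mathcal T$ be a family of *triples*, that is, 3-element sets of colors. Let $N\ge2$ and $Z=[N]^{\mathcal T}$.

A *ban* is a pair $(\theta,s)$, where $\theta\subseteq\mathcal T$ is a nonempty family of pairwise disjoint triples and $s\in[N]^\theta$. A point $z\in Z$ *hits* the ban if $z_T=s_T$ for all $T\in\theta$.

**Proposition 2.** *Suppose a set of bans is given such that every $z\in Z$ hits at least one of them. Then there is a simple graph $G$ with $\Delta=k$ and $\chi(G)=k+1$, with a special edge for each ban, and with maximal matchings $M_1(z),\dots,M_k(z)$ for each $z\in Z$, such that:*

1. *$M_i(z)$ depends only on the coordinates $z_T$ with $i\in T$;*
2. *every nonspecial edge lies in at least one of $M_1(z),\dots,M_k(z)$;*
3. *the special edge of $(\theta,s)$ lies in at least $|\{T\in\theta:z_T\ne s_T\}|$ of them.*

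We first build a multigraph from components with dangling edges. As in Holyer [10] and Leven and Galil [11], a pair of edges carries a truth value according as its two colors are *equal* or *unequal*. Inverting and copying components go back to these papers. We need particular colorings of such components, so we give complete descriptions. The letter naming an edge also denotes its color.

**Lemma 1 (inverter).** *There is a component of maximum degree $k$, with an input pair and an output pair of dangling edges, that has the following properties.*

*(a) In every $k$-coloring, if the input is unequal then the output is equal.*

*(b) There is a fixed partial coloring with colors $3,\dots,k$ that can be completed with colors 1 and 2, for any assignment of these two colors to the input. In the completion the output is equal if and only if the input is unequal.*

**Proof.** Take nodes $y_1,\dots,y_{k-1}$ and, for $1\le j\le k-2$, nodes $s_j,t_j,u_j,v_j,w_j$. The single edges are

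$$\alpha_j=t_ju_j,\qquad \beta_j=y_jy_{j+1},\qquad \gamma_j=s_jv_j,$$

and $a_j=t_{j-1}s_j$ for $2\le j\le k-2$. The input consists of $a_1$ at $s_1$ and $b$ at $y_1$. The output consists of $a_{k-1}$ at $t_{k-2}$ and $d$ at $y_{k-1}$. The bundles of parallel edges are as follows, where $f_1,\dots,f_{k-2}$ are the colors $3,\dots,k$.

| Bundle | Multiplicity | Colors fixed in (b) |
|---|---|---|
| $s_jt_j$ | $k-2$ | $f_1,\dots,f_{k-2}$ |
| $y_ju_j$ | $k-1-j$ | $f_j,\dots,f_{k-2}$ |
| $u_jw_j$ | $j$ | $f_1,\dots,f_{j-1}$ |
| $w_jv_j$ | $k-1-j$ | $f_{j+1},\dots,f_{k-2}$ |
| $v_jy_{j+1}$ | $j$ | $f_1,\dots,f_j$ |

Each $w_j$ has degree $k-1$, and all other nodes have degree $k$.

(a) Let $X_j$ and $Y_j$ be the color sets of $u_jw_j$ and $v_jy_{j+1}$. Put $S_1=\{b\}$ and $S_{j+1}=Y_j\cup\{\beta_j\}$. Comparing the two ends of the bundles $s_jt_j$, $y_ju_j$ and $w_jv_j$ gives

$$\{a_j,\gamma_j\}=\{a_{j+1},\alpha_j\},\qquad S_j\cup\{\beta_j\}=X_j\cup\{\alpha_j\},\qquad X_j\subseteq Y_j\cup\{\gamma_j\}.$$

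We show that $a_j\notin S_j$ implies $a_{j+1}\notin S_{j+1}$. There are two cases.

1. $a_j=\alpha_j$ and $a_{j+1}=\gamma_j$. Then $\alpha_j\notin S_j$, so $\beta_j=\alpha_j\ne\gamma_j$. Also $\gamma_j\notin Y_j$. Hence $a_{j+1}\notin S_{j+1}$.
2. $a_j=a_{j+1}$ and $\alpha_j=\gamma_j$. Since $\alpha_j\notin X_j$, we get $X_j=Y_j$. Since $\beta_j\notin Y_j$, we get $\beta_j=\alpha_j$ and $S_j=X_j$. So $S_{j+1}=S_j\cup\{\gamma_j\}$, which does not contain $a_j$.

Thus $a_1\ne b$ implies $a_{k-1}\notin S_{k-1}$. The set $S_{k-1}$ contains every color except $d$, so $a_{k-1}=d$.

(b) The partial coloring in the table is proper. It leaves two node-disjoint paths uncolored. One runs from $a_1$ to $a_{k-1}$ through the nodes $s_j,v_j,w_j,u_j,t_j$, and has $5(k-2)$ interior nodes. The other runs from $b$ to $d$ through the $k-1$ nodes $y_j$. These two numbers have opposite parity, so coloring both paths alternately gives the claim. □

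**Lemma 2 (splitter).** *There is a component of maximum degree $k$, with one input pair and two output pairs, that has the following properties.*

*(a) In every $k$-coloring, if the input is equal then both outputs are equal.*

*(b) There is a fixed partial coloring with colors $4,\dots,k$ that can be completed with colors $1,2,3$, for any assignment of these colors to the input. Both outputs of the completion are equal if the input is equal, and both are unequal otherwise.*

**Proof.** Join $u_i$ to $v_i$ by $k-2$ parallel edges for $i=1,\dots,4$. Add single edges

$$\alpha=u_1u_2,\quad \alpha'=u_3u_4,\quad \beta=v_2v_4,\quad \beta'=v_1v_3,\quad \gamma=v_1v_4.$$

The input $a,a'$ is attached to $u_2,u_3$. The outputs $b,b'$ and $c,c'$ are attached to $u_1,u_4$ and to $v_2,v_3$. A coloring of the single and dangling edges extends to the bundles exactly when

$$\{b,\alpha\}=\{\gamma,\beta'\},\quad \{a,\alpha\}=\{c,\beta\},\quad \{a',\alpha'\}=\{c',\beta'\},\quad \{b',\alpha'\}=\{\gamma,\beta\},$$

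with each set having two elements. This system is symmetric under exchanging primed and unprimed letters, with $\gamma$ fixed.

(a) Let $a=a'$. Suppose $\gamma=\alpha$. Then $\beta\ne\alpha$, so $\beta=a$ and $c=\gamma$. Now $\alpha'\ne\beta$, so $\alpha'=\gamma$ and $b'=a$. By symmetry $c'=\gamma$ and $b=a$, and both outputs are equal. The case $\gamma=\alpha'$ is symmetric.

Otherwise $b=b'=\gamma$, $\beta=\alpha'$ and $\beta'=\alpha$. Neither $\beta$ nor $\beta'$ equals $a$, so $c=c'=a$.

(b) Use colors $4,\dots,k$ in each bundle. By symmetry of the three remaining colors, two colorings suffice. For equal input, give $\alpha,\alpha',\beta,\beta'$ color 2 and all other named edges color 1. For unequal input, take

$$a=c=1,\qquad a'=b'=\alpha=\beta=\beta'=2,\qquad b=c'=\alpha'=\gamma=3.$$

The last edge of each bundle gets the remaining color from $\{1,2,3\}$. □

**Proof of Proposition 2.** For each $T\in\mathcal T$, take a circuit-like chain of $N$ inverters. Precisely, take edges $e_0,\dots,e_N$, let $e_{m-1},e_m$ be the input of the $m$-th inverter, and let $e_0$ and $e_N$ meet at a new node of degree 2. Feed the output of the $m$-th inverter into enough splitters to obtain one pair for each ban $(\theta,s)$ with $T\in\theta$ and $s_T=m$. Unused dangling edges end at new leaves.

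For each ban $(\theta,s)$ we now have a pair $c_T,d_T$ for every $T\in\theta$. Add three nodes $w,u,v$. Attach all the $c_T$ to $w$ and all the $d_T$ to $v$. Join $w$ to $u$ by $k-|\theta|$ parallel edges, and add the special edge $uv$. The resulting multigraph has maximum degree $k$.

Suppose it has a $k$-coloring. For each $T$ we have $e_0\ne e_N$, so some inverter has unequal input. Call its index $z_T$. The point $z$ hits some ban, and by part (a) of Lemmas 1 and 2 this ban has $c_T=d_T$ for all $T\in\theta$. The colors missing from its bundle $wu$ are exactly the $c_T$, and all of them occur at $v$. So $uv$ cannot be colored, a contradiction.

Next, given $z\in Z$, we color all nonspecial edges. For each $T$, apply part (b) of the two lemmas with the colors of $T$ in the roles of $1,2,3$. Give $e_m$ the first of these colors if $m<z_T$, and the second otherwise. Only the inverter with index $z_T$ has unequal input. Hence, in a ban $(\theta,s)$, the colors $c_T,d_T$ belong to $T$ and are equal exactly when $z_T=s_T$.

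In the bundle $wu$, reserve two edges for each $T\in\theta$ and color them with $T\setminus\{c_T\}$. Give the other edges fixed colors outside these triples. Since the triples of $\theta$ are disjoint, the coloring is proper. Each nonspecial edge either has a constant color, or is assigned to one triple $T$ and has a color in $T$ determined by $z_T$.

If $z_T\ne s_T$, the color $c_T$ is absent at both $u$ and $v$, and we add $uv$ to that color class. The $k$ classes are now matchings with properties 1–3.

To make the graph simple, replace each nonspecial edge $xy$ by a copy of $K_{k,k}$ with one edge $x'y'$ removed, together with the edges $xx'$ and $yy'$. Every color covers both sides of this copy, so $xx'$ and $yy'$ have the same color in any $k$-coloring. Thus the new graph is not $k$-colorable either, and $\chi(G)=k+1$.

To extend the matchings, fix a coloring of $K_{k,k}$ in which $x'y'$ has a color $i_0$ that $xy$ takes for some $z$. When $xy$ has color $i$, interchange $i_0$ and $i$ in the copy. This affects only colors in the triple assigned to $xy$, so property 1 is preserved. Finally, extend every matching to a maximal one by a fixed rule. □

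Let $x(z)$ be the sum of the $k$ unit vectors corresponding to $M_1(z),\dots,M_k(z)$. It is a nonnegative integer vector with $1x(z)=k$. For $B\subseteq Z$, let $x(B)$ be the average of $x(z)$ over $B$.

## 4. Two lemmas on product sets

The first lemma uses the projection underlying the decomposition of Efron and Stein [6].

**Lemma 3.** *Let $g=g_1+\dots+g_r$ be a function with mean zero on a finite product set, where $g_i$ depends only on a set $V_i$ of coordinates. Then for some $i$, the coordinates in $V_i$ can be fixed so that $g\ge0$ on at least a fraction $2^{-r-1}$ of the resulting slice.*

**Proof.** Let $E_i$ be the operator that averages over the coordinates outside $V_i$. These operators are commuting orthogonal projections. Put

$$\Pi=I-\prod_{i=1}^r(I-E_i).$$

Then $\Pi$ is self-adjoint, and $\Pi g=g$ because $(I-E_i)g_i=0$.

Let $\varphi$ be the indicator of $\{g\ge0\}$. If the lemma fails, then $0\le E_i\varphi<2^{-r-1}$ everywhere, for all $i$. Since $\Pi$ is a signed sum of $2^r-1$ nonempty products of the $E_i$, we have $|\Pi\varphi|<\frac12$ everywhere. But

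$$\tfrac12\,\mathbb E|g|=\mathbb E[g\varphi]=\mathbb E[g\,\Pi\varphi].$$

This forces $g=0$. Then $\varphi=1$, a contradiction. □

For the rest of this section and the next, $k\ge9$ and $\mathcal T$ is the family of all triples.

A *cell* is a set of three pairwise disjoint triples. A *link* is a pair of cells with exactly two triples in common, and these two triples form its *base*. Let $\ell$ be the number of links. A *table of order $n$* for a link with base $\{T,T'\}$ is a function of $(z_T,z_{T'})\in[n]^2$ with values in $\mathbb F_2$.

A *staircase* is a set of the form $\{(s,s'):\alpha(s)\le\beta(s')\}$, for real functions $\alpha,\beta$. Any condition on $s$ alone, or on $s'$ alone, defines a staircase.

For $J\subseteq\mathcal T$, call $D\subseteq[N]^J$ *tame* if, whenever $T,T'\in J$ are disjoint and all other coordinates are fixed, the section of $D$ is an intersection of four staircases.

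Erdős [7] proved that a dense subset of a product contains a large product. The next lemma also prescribes the values of all the tables on that product.

**Lemma 4.** *For every $n\ge2$ and $0<\varepsilon<1$, there are an integer $N\ge n$ and tables $h_\lambda$ of order $N$, one for each link $\lambda$, with the following property. Let $D\subseteq[N]^J$ be tame and of density at least $\varepsilon$. Let tables $h'_\lambda$ of order $n$ be given for the links with base in $J$. Then there are injections $\iota_T:[n]\to[N]$, $T\in J$, such that $\prod_{T\in J}\iota_T([n])\subseteq D$ and*

$$h_\lambda(\iota_T(u),\iota_{T'}(v))=h'_\lambda(u,v)\tag{1}$$

*for all $u,v\in[n]$ and all links $\lambda$ with base $\{T,T'\}\subseteq J$.*

**Proof.** Put $d=|\mathcal T|$, $p=n^d$, $m=4p+2$ and $\delta=\frac18\varepsilon^p2^{-\ell n^2}$. We choose the tables so that

$$\Big|\sum_{(s,s')\in S}(-1)^{\sum_{\lambda\in\Lambda}h_\lambda(s,s')}\Big|\le\delta N^2\tag{2}$$

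for every nonempty set $\Lambda$ of links with a common base and every intersection $S$ of $m$ staircases.

A staircase is determined by the relative order of $2N$ numbers, so there are at most $2^\ell(2N)^{2mN}$ such conditions. For uniformly random tables, Hoeffding's inequality shows that each fails with probability at most $2e^{-\delta^2N^2/2}$. So suitable tables exist for all large $N$. We also take $N\ge dn^2/\delta$.

Now choose all the values $\iota_T(u)$ independently and uniformly. Let $X$ be the indicator of the event $\prod_T\iota_T([n])\subseteq D$. Applying Jensen's inequality once for each coordinate gives $\mathbb EX\ge\varepsilon^p$.

There are $L\le\ell n^2$ equations in (1). To each associate the sign $+1$ if it holds and $-1$ if it fails. The indicator that all of them hold is $2^{-L}$ times the sum of the $2^L$ products of subsets of these signs.

Let $\psi$ be a nonempty such product, containing the sign of $(\lambda,u,v)$ with base $\{T,T'\}$. Fix all random values except $s=\iota_T(u)$ and $s'=\iota_{T'}(v)$. Then

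$$\psi=\sigma(s)\tau(s')(-1)^{\sum_{\mu\in\Lambda}h_\mu(s,s')},$$

where $\sigma,\tau$ take values $\pm1$ and $\Lambda$ is a nonempty set of links with base $\{T,T'\}$.

By tameness, the event $X=1$ is an intersection of at most $4p$ staircases, a condition on $s$ and a condition on $s'$. Splitting it according to the values of $\sigma$ and $\tau$ gives four sums of the form (2). Hence $|\mathbb E[X\psi]|\le4\delta$.

The probability that $X=1$ and (1) holds is therefore at least $2^{-L}\varepsilon^p-4\delta\ge4\delta$. The probability that some $\iota_T$ is not injective is at most $dn^2/N\le\delta$. □

## 5. The lower bound

Fix $q\ge2$ and put $\varepsilon=2^{-k-1-\ell}/q$. Set $n_8=2$. For $r=9,\dots,k$, apply Lemma 4 with $n=n_{r-1}$ to obtain an integer $n_r$ and tables $h^r_\lambda$ of order $n_r$. Put $N=n_k$, $h_\lambda=h^k_\lambda$ and $Z=[N]^{\mathcal T}$.

Give each cell $\theta$ a charge $c_\theta\in\mathbb F_2$, so that the charges sum to 1. A cell $\theta$ is *satisfied* at $z$ if

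$$\sum_{\lambda\ni\theta}h_\lambda(z)=c_\theta.\tag{3}$$

This condition involves only the three coordinates in $\theta$. Every link contains two cells, so adding all the equations (3) gives $0=1$. Hence every $z$ violates some cell.

Take as bans all pairs $(\theta,s)$ for which $s$ violates (3), and let $G$ be the graph given by Proposition 2.

A triple, cell or link is *inside* $R\subseteq[k]$ if all the colors it involves belong to $R$. For $|R|=r\ge9$, an *$R$-box* is a product $B=\prod_TB_T\subseteq Z$ with the following properties.

- **(B1)** $|B_T|=n_r$ if $T\subseteq R$, and $|B_T|=1$ otherwise.
- **(B2)** Every link not inside $R$ has a table that is constant on $B$, and every cell not inside $R$ is satisfied throughout $B$.
- **(B3)** The sets $B_T$, $T\subseteq R$, can be identified with $[n_r]$ so that $h_\lambda$ becomes $h^r_\lambda$ for every link inside $R$.

For $|R|=8$, an $R$-box is a product that satisfies (B1) and is contained in an $R^+$-box, for some 9-element set $R^+\supset R$. Note that $Z$ itself is a $[k]$-box.

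On an $R$-box the matchings of the colors outside $R$ are fixed. The next proposition says that a disjunction can be answered by fixing just one more color.

**Proposition 3.** *Let $B$ be an $R$-box with $|R|\ge9$, and let $w$ be a real vector. Let $H_1,\dots,H_q$ be closed halfspaces whose union contains $x(z)$ for all $z\in B$. Then for some $i\in R$ there is an $(R\setminus\{i\})$-box $B'\subseteq B$ such that $wx(B')\ge wx(B)$ and $x(B')$ lies in some $H_j$.*

Here the empty set and the whole space are allowed as halfspaces.

**Proof.** Put $r=|R|$ and $g(z)=wx(z)-wx(B)$. On $B$, the function $g$ has mean zero. By property 1 of Proposition 2, it is a sum of $r$ terms, where the term for $i\in R$ depends only on the triples containing $i$.

By Lemma 3, for some $i\in R$ we can fix these coordinates so that $g\ge0$ on at least a fraction $2^{-k-1}$ of the slice. Put $R'=R\setminus\{i\}$, and let $J$ be the set of triples inside $R'$. Using (B3), identify the slice with $[n_r]^J$.

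Call a link *exposed* if it is inside $R$ and its base has a triple containing $i$. On the slice, the table of an exposed link depends on only one coordinate. Partition the points of the slice with $g\ge0$ according to the values of the exposed tables and the least $j$ with $x(z)\in H_j$. Some class has density at least $\varepsilon$. So, for some $j$ and some choice of values, the set

$$D=\{z\text{ in the slice}:\ g(z)\ge0,\ x(z)\in H_j,\ \text{the exposed tables take the chosen values}\}$$

has density at least $\varepsilon$.

This set is tame. Indeed, let $T,T'\in J$ be disjoint and fix the other coordinates. No color belongs to both triples, so every linear function of $x(z)$ has the form $\alpha(z_T)-\beta(z_{T'})$. The first two conditions defining $D$ therefore give two staircases. The third gives a condition on $z_T$ and a condition on $z_{T'}$.

Every product $B'\subseteq D$ has $wx(B')\ge wx(B)$ and $x(B')\in H_j$. It remains to find an $R'$-box in $D$. If $r=9$, Lemma 4 applied to the tables $h^9$, with arbitrary $h'$, supplies one.

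Let $r\ge10$. We apply Lemma 4 to the tables $h^r$ and prescribe $h'$ as follows. For links inside $R'$, take $h'_\lambda=h^{r-1}_\lambda$. For links not inside $R$, the choice is irrelevant, since their actual tables are already constant on $B$. For all other links with base in $J$, take constant tables, whose values we now choose.

Consider a cell $\theta=\{T_1,T_2,T_3\}$ inside $R$ with $i\in T_1$. Each link containing $\theta$ is either not inside $R$, or exposed, or one of those just given a constant table. So every term of (3) will be constant on $B'$.

Since $|R'|\ge9$, there is a triple $T\subseteq R'$ disjoint from $T_2\cup T_3$. Let $\lambda_\theta$ be the link joining $\theta$ to $\{T,T_2,T_3\}$. Its other cell is inside $R'$, so $\lambda_\theta$ occurs in the equation of no other cell involving $i$. Set the constants of all links other than the $\lambda_\theta$ to zero. Then choose the constant of each $\lambda_\theta$ so that $\theta$ is satisfied.

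Lemma 4 gives a product $B'\subseteq D$ with (B1) and (B3) for $R'$. All links not inside $R'$ have constant tables on $B'$. Cells not inside $R$ were already satisfied on $B$, and we have just satisfied the cells inside $R$ that involve $i$. So (B2) holds as well. □

**Proof of Theorem 1(b).** We show by induction on $t=0,\dots,k-8$ that $x(B)\in Q_q^t$ for every $R$-box $B$ with $|R|=8+t$.

Let $t=0$, and let $R^+$ be as in the definition of $B$. Nonspecial edges are covered by every $x(z)$. Consider the special edge of a ban $(\theta,s)$.

- If $\theta$ is not inside $R^+$, then no point of $B$ hits the ban, so every $x(z)$ with $z\in B$ covers the edge.
- If $\theta$ is inside $R^+$, then two of its triples are inside $R$. For each of them, $z_T\ne s_T$ on at least half of $B$. By property 3 of Proposition 2, $x(B)$ covers the edge with weight at least 1.

Thus $x(B)\in Q$.

Let $t\ge1$. Suppose $x(B)$ violates a cut $wx\le w_0$ for $Q_q^{t-1}$, obtained from the disjunction $P_1,\dots,P_q$. Let $Y$ be the finite set of all points $x(B')$ that violate this cut, where $B'$ is an $R'$-box with $|R'|=7+t$.

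By induction $\operatorname{conv}Y\subseteq Q_q^{t-1}$, and every point of $\operatorname{conv}Y$ violates the cut. So $\operatorname{conv}Y$ is disjoint from each $P_j$. Hence there are closed halfspaces $H_j\supseteq P_j$ that miss $Y$.

Each $x(z)$ is a nonnegative integer vector, so it lies in some $H_j$. Proposition 3 now gives a point of $Y$ in some $H_j$, a contradiction.

Taking $B=Z$ gives a point of $Q_q^{k-8}$ with $1x=k$. Hence $\rho_q(G)\ge k-7$. □

## 6. Small graphs and regular graphs

The repeated use of Lemma 4 gives only a tower-type bound on the size of $G$. For Chvátal cuts, a linear number of rounds is already needed on small graphs.

The *clause polytope* of a formula in conjunctive normal form consists of the points of $[0,1]^n$ at which the literals of each clause sum to at least 1. We use the following consequence of the results of Buresh-Oppenheim et al. [2]. There is a constant $c>0$ such that, for all large $n$, some unsatisfiable formula with $n$ variables and $O(n)$ clauses of bounded length has a clause polytope that is nonempty after $\lfloor cn\rfloor$ rounds of Chvátal cuts.

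**Theorem 2.** *For all large $k$ there is a simple graph $G$ with $O(k^4)$ nodes, $\Delta=k$, $\chi(G)=k+1$ and $\rho(G)=\Omega(k)$.*

**Proof.** Take such a formula with $n=\lfloor k/3\rfloor$. Apply Proposition 2 with $N=2$, assigning disjoint triples to the variables and banning the falsifying assignment of each clause. The multigraph has $O(k^3)$ edges, so $G$ has $O(k^4)$ nodes.

Identify $Z$ with $\{0,1\}^n$. Each $M_i(z)$ depends on at most one variable, so $z\mapsto x(z)$ extends to an affine map with integer coefficients. Properties 2 and 3 of Proposition 2 are affine inequalities that hold at the vertices of the cube, and hence on the whole cube. So the map sends the clause polytope into $Q\cap\{1x=k\}$.

An integer affine map pulls Chvátal cuts back to Chvátal cuts. By induction it sends the $t$-th closure of the clause polytope into $Q^t$. Hence $\rho(G)>\lfloor cn\rfloor$. □

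Our graphs have nodes of degree less than $\Delta$. For $q\ge3$ this cannot be avoided in Theorem 1(b).

**Proposition 4.** *If $G$ is $k$-regular and $\chi(G)=k+1$, then $\rho_3(G)\le1$.*

**Proof.** There are finitely many nonnegative integer vectors with $1x\le k$, and none satisfies $Ax=1$. For a generic vector $u$ and some $\eta>0$, all of them therefore have $|u(Ax-1)|\ge\eta$. So

$$1x\ge k+1,\qquad u(Ax-1)\ge\eta,\qquad u(Ax-1)\le-\eta$$

is a 3-term disjunction. By regularity, every $x\in Q$ with $1x=k$ has $Ax=1$, so it lies in none of the three terms. Hence $1x\ge k+\eta'$ is a 3-term cut for some $\eta'>0$. □

Two questions remain open. We have determined the largest value of $\rho(G)$ for maximum degree $\Delta\ge9$ only to within five. We also do not know how many rounds of Chvátal cuts are needed for regular graphs of large degree.
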